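# Second-Order Accuracy of Logarithmically Quantized Gradient Tracking over Dynamic Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking with logarithmically quantized messages has been proposed for distributed optimization under limited bandwidth. At quantization level $\rho$, these dynamics have equilibria at distance of order $\rho$ from the optimizer. We ask which equilibria are actually reached. For generic problems, small $\rho$ and small step-size $\alpha$, we prove that every solution stops at distance $\Theta(\rho(\rho+\alpha))$ from the optimizer. This holds under arbitrary switching among strongly connected weight-balanced digraphs, and the local costs may be non-convex. The dynamics are therefore not exact, but for $\alpha\le\rho$ they compute twice as many digits as a message carries. If each agent descends along the quantized tracker that it broadcasts, the error becomes $O(\rho\alpha)$. A fixed, deterministic, memoryless quantizer then gives any prescribed accuracy.

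## I. Introduction

Agents that solve an optimization problem over a digital network must round what they send. Rounding errors can be made to vanish by rescaling the quantizer and encoding differences [6], or by unbiased random rounding [7]. With a fixed deterministic quantizer, the usual guarantee is convergence to a neighborhood of the optimizer [4], [5]. In the bounds of this kind that we know, the radius is at best proportional to the quantization level.

Doostmohammadian and Pequito [1] pass both variables of gradient tracking [13] through a fixed logarithmic quantizer; see also [2]. They report small residuals and state that convergence is exact. Exactness cannot hold in general, because agents in the same quantization cell cannot detect that they disagree. This obstruction is familiar in consensus [8], [9]. The authors of [1] recently identified it for a log-quantized resource allocation method [3], for which they bound the cost gap by $O(\rho^2)$, the order corresponding to a distance $O(\rho)$.

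For the dynamics of [1], no bound covering all equilibria can improve on distance $O(\rho)$. The trajectories do much better. Whenever the network average passes a quantizer threshold, the accumulated disagreement is erased. Only the stretch after the last threshold matters. It has length $O(\rho)$, and along it the agents' velocities agree up to a small relative error.

We allow a level $\rho$ for the states and a level $\sigma$ for the trackers; [1] is the case $\sigma=\rho$. Our contributions are the following. **1.** We prove that every trajectory has finite length and converges. **2.** For generic problems, we show that the error decays exponentially to $O(\rho(\sigma+\alpha))$, so the precisions of the two channels multiply. **3.** We prove a matching lower bound for every switching signal and every solution. For $\alpha\le\sigma=\rho$, the final cost gap is thus $\Theta(\rho^4)$. **4.** We remove the term $\rho\sigma$ by a modification that needs no extra messages or memory.

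Our arguments develop three earlier ideas. Frasca [9, Corollary 3] showed that unforced, uniformly quantized consensus is exact if its conserved average happens to be a threshold. Hendrickx and Tsitsiklis [10] used weighted sums of sorted states to prove integrability of consensus interactions. Lemma 1(a) below extends the variance bound of Bhatia and Davis [11] to points lying in several cells.

## II. Problem Formulation and Assumptions

A network of $n\ge2$ agents seeks the minimizer $x^*\in\mathbb R^m$ of $f=\frac1n\sum_i f_i$. Subscripts index agents and superscripts index coordinates. For an array $u=(u_1,\dots,u_n)$ of scalars or vectors, put
$$\bar u=\tfrac1n\sum_iu_i,\qquad \tilde u_i=u_i-\bar u,\qquad \langle u,z\rangle=\tfrac1n\sum_iu_i^\top z_i,\qquad \|u\|^2=\langle u,u\rangle .$$
The Euclidean norm is $|\cdot|$.

**Assumption 1.** The $f_i$ are $C^2$. There are $\mu,\gamma>0$ such that $-\gamma I\preceq\nabla^2f_i\preceq\gamma I$ and $\frac1n\sum_i\nabla^2f_i(x_i)\succeq\mu I$ for all $x_1,\dots,x_n$. ∘

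This is a uniform version of the assumption in [1], and it allows non-convex $f_i$.

**Assumption 2.** An arbitrary measurable signal $\theta(t)$ selects the network from a finite family of strongly connected, weight-balanced digraphs with weights $w^\theta_{ij}\ge0$. ∘

The Laplacian $(Lu)_i=\sum_jw^{\theta(t)}_{ij}(u_i-u_j)$ then satisfies, for some $c,C>0$,
$$\overline{Lu}=0,\qquad \langle u,Lu\rangle\ge c\|\tilde u\|^2,\qquad \|Lu\|\le C\|\tilde u\|. \tag{1}$$

Let $x_i(0)$ be the initial states. The last assumption concerns only the centralized flow $\xi'=-\nabla f(\xi)$ with $\xi(0)=\bar x(0)$.

**Assumption 3.** The smallest eigenvalue $\lambda_1$ of $H_*=\nabla^2f(x^*)$ is simple, $\bar x(0)\ne x^*$, and $(\xi-x^*)/|\xi-x^*|$ tends to a $\lambda_1$-eigenvector $v$ with no zero entry. ∘

For $m=1$ this says only that $\bar x(0)\neq x^*$. It holds for almost every quadratic problem (Section IV).

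**Problem 1.** Determine how far from $x^*$ log-quantized gradient tracking stops, as a function of the quantization levels and the step-size.

## III. Accuracy of Logarithmically Quantized Gradient Tracking

### A. The Log-Quantized Dynamics

For $0<\rho\le1$, let $q_\rho(z)=\operatorname{sgn}(z)\exp(\rho[\log|z|/\rho])$ and $q_\rho(0)=0$, where $[\cdot]$ is the nearest integer. The *thresholds* are
$$\mathcal T_\rho=\{0\}\cup\{\pm e^{\rho(j+1/2)}:j\in\mathbb Z\}.$$
A *cell* is a closed interval between consecutive thresholds. Put $Q_\rho(z)=[q_\rho(z^-),q_\rho(z^+)]$. A cell containing $z$ has length at most $2\rho|z|$, and
$$|p-z|\le\rho|z|\quad\text{for }p\in Q_\rho(z). \tag{2}$$

We study
$$\dot x=-Lp-\alpha d,\qquad \dot y=-Lr+H\dot x,\qquad p\in Q_\rho(x),\quad r\in Q_\sigma(y), \tag{3}$$
where the quantizers act entrywise and $(H\dot x)_i=\nabla^2f_i(x_i)\dot x_i$. There are two choices of the descent direction $d$, each with an associated parameter $\varepsilon$:

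- **(A)** $d=y$ and $\varepsilon=\sigma+\alpha$. These are the dynamics of [1].
- **(B)** $d=r$ and $\varepsilon=\alpha$. Each agent descends along the value it broadcasts.

A solution is an absolutely continuous pair satisfying (3) almost everywhere, with measurable $p,r$. This includes all Filippov and Krasovskii solutions. The right-hand side is upper semicontinuous in the state, has compact convex values and grows at most linearly, so solutions exist on $[0,\infty)$ [12]. Our results hold for all of them.

We assume $\bar y(0)=\frac1n\sum_i\nabla f_i(x_i(0))$, for instance $y_i(0)=\nabla f_i(x_i(0))$. (With $y(0)=0$, as in [1], every consensus state would be stationary.) By (1), at all times
$$\bar y=\tfrac1n\sum_i\nabla f_i(x_i),\qquad |\bar y-\nabla f(\bar x)|\le\gamma\|\tilde x\|,\qquad \dot{\bar x}=-\alpha\bar d. \tag{4}$$

Put $\eta=\alpha+\rho+\sigma$. The positive constants $c,C$ may change from line to line. They depend on the costs and the graph family and, from Section III-C on, on the initial state. They never depend on $\alpha,\rho,\sigma$, the switching signal or the choice of solution. "Small $\eta$" means smaller than such a constant.

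### B. Convergence of the Dynamics

For $z$ in a cell $[a,b]$, define $\beta(z)=(b-z)(z-a)$, and set $\beta(0)=0$. Then $0\le\beta(z)\le\rho^2z^2$, and $\beta$ vanishes on $\mathcal T_\rho$. The function $\Phi(z)=z^2+\beta(z)$ is affine on each cell, with slope $a+b$. Hence it is convex and $\partial\Phi=\kappa Q_\rho$, where $\kappa=2\cosh(\rho/2)\in[2,3]$.

For $u\in\mathbb R^n$, define
$$J(u)=\tfrac1n\sum_i\Phi(u_i)-\Phi(\bar u),\qquad G(u)=\sum_{i<j}|u_i-u_j|.$$
Note that $c\|\tilde u\|\le G(u)\le C\|\tilde u\|$.

**Lemma 1.** *Let $u(t)\in\mathbb R^n$ solve $\dot u=-Lp+g$ with $p\in Q_\rho(u)$. The following hold, with (b)–(d) understood almost everywhere.*

*(a) $\|\tilde u\|^2\le\beta(\bar u)+J(u)$ and $0\le J(u)\le2\|u\|^2$.*

*(b) $J\le C\|\tilde p\|^2$ and $\dot J\le-c\|\tilde p\|^2+C\|g\|^2$. If $J>0$ and all $u_i$ have the same sign, then $\|\tilde p\|\ge c\rho\min_i|u_i|$.*

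*(c) $\dot G\le-c\|\tilde p\|+C\|\tilde g\|$.*

*(d) $\langle u,Lp\rangle\ge\frac1n\sum_i\operatorname{dist}(u_i,\mathcal T_\rho)\,|(Lp)_i|$.*

*Proof.* (a) Use convexity and the identity $J=\|\tilde u\|^2+\frac1n\sum_i\beta(u_i)-\beta(\bar u)$.

(b) If the open interval $U=(\min u,\max u)$ contains no threshold, then $\Phi$ is affine on it and $J=0$. Otherwise every cell meeting $U$ has an endpoint in $U$. At a threshold $\tau\neq0$, the jump of $q_\rho$ is $2\sinh(\rho/2)|\tau|\ge\rho|\tau|$. The two adjacent cells have total length $\kappa$ times this jump. The jumps inside $U$ sum to at most $\max p-\min p$.

This proves the last assertion of (b), and also $\max u-\min u\le\kappa(\max p-\min p)$. Convexity then gives $J\le\kappa\langle\tilde p,\tilde u\rangle\le C\|\tilde p\|^2$.

By monotonicity, there is $p_0\in Q_\rho(\bar u)\cap[\min p,\max p]$. Along an absolutely continuous curve, the chain rule for a convex function holds almost everywhere with any subgradient. Therefore
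$$\dot J=\kappa\big(-\langle p,Lp\rangle+\langle p-p_0\mathbf 1,g\rangle\big).$$
Now apply (1) and Young's inequality.

(c) At almost every time, equal entries of $u$ have equal derivatives. Relabel the agents so that both $u$ and $p$ are nondecreasing, which monotonicity of $Q_\rho$ permits. Let $\chi_l$ be the indicator vector of $\{i>l\}$. Then
$$\dot G=\sum_{i<j}(\dot u_j-\dot u_i)=-2\sum_{l,l'=1}^{n-1}(p_{l+1}-p_l)\,\chi_{l'}^\top L\chi_l+\sum_{i<j}(g_j-g_i).$$
The entries of $L\chi_l$ are nonpositive for $i\le l$, nonnegative for $i>l$, and sum to zero. So every $\chi_{l'}^\top L\chi_l$ is nonnegative. The terms with $l'=l$ satisfy $\chi_l^\top L\chi_l\ge c$ by (1), which proves (c).

(d) Let $\Psi$ be the convex conjugate of $\Phi/\kappa$. By weight balance,
$$n\langle u,Lp\rangle=\sum_{i,j}w^\theta_{ij}\big[\Psi(p_j)-\Psi(p_i)-u_i(p_j-p_i)\big].$$
Put $a_i=\operatorname{dist}(u_i,\mathcal T_\rho)$. Since $p_i\in Q_\rho(u_i\pm a_i)$, both numbers $u_i\pm a_i$ are subgradients of $\Psi$ at $p_i$. Hence the bracket is at least $a_i|p_j-p_i|$. ∎

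We write $J_x,G_x$ for the sums of $J(x^k),G(x^k)$ over the coordinates. We define $J_y,G_y$ likewise, using the level $\sigma$.

**Lemma 2.** *Under Assumptions 1–2 and for small $\eta$, every $T\ge0$ satisfies*
$$\int_T^\infty\big(\|\dot x\|+\|\tilde p\|+\alpha\|y\|\big)dt\le CV,\qquad \alpha\int_T^\infty\|\tilde d\|\,dt\le C\varepsilon V,$$
*where $V=\|y(T)\|+\|\tilde x(T)\|$.*

*Proof.* Put $P=\|\tilde p\|$ and $Y=\|\tilde d\|$. In both cases (A) and (B), (2) gives
$$\|y\|\le2(|\bar y|+Y),\qquad\|\tilde r\|\ge Y-\varepsilon\|y\|,\qquad \|\dot x\|\le C(P+\alpha\|y\|).$$
The array $(\dot x_i+\alpha\bar y)_i$ has norm at most $CP+\alpha Y+\alpha\sigma\|y\|$, and $\dot{\bar y}=\overline{H\dot x}$. For small $\eta$, Lemma 1(c) and Assumption 1 therefore yield
$$\begin{aligned}\dot G_x&\le-cP+C\alpha Y,\\ \dot G_y&\le-cY+CP+C\varepsilon|\bar y|,\\ \tfrac{d}{dt}|\bar y|&\le-\tfrac12\alpha\mu|\bar y|+C(P+\alpha Y).\end{aligned}$$
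Let $I_1,I_2,I_3$ be the integrals of $P$, $\alpha Y$ and $\alpha|\bar y|$ over $[T,T']$. Since $\alpha\le\varepsilon$,
$$I_1\le C(V+I_2),\qquad I_2\le C\varepsilon(V+I_1+I_3),\qquad I_3\le C(V+I_1+I_2).$$
Thus $I_2\le C\varepsilon(V+I_2)$. For small $\varepsilon$, it follows that $I_2\le C\varepsilon V$ and $I_1+I_3\le CV$. Let $T'\to\infty$. ∎

**Theorem 1.** *Under Assumptions 1–2 and for small $\eta$, every solution of (A) or (B) has finite length and converges to a point $(x^\infty,0)$ with $\sum_i\nabla f_i(x_i^\infty)=0$. Its final error satisfies*
$$\mathcal E:=\max_i|x_i^\infty-x^*|\le C\rho|x^*|.$$

*Proof.* By Lemma 2, $\dot x$ and $y$ are integrable, and hence so is $\dot y$. Thus $x$ converges and $y\to0$. The gradient identity follows from (4).

Since $\|\tilde p\|$ is integrable, Lemma 1(b) gives $J_x=0$ in the limit. So $\|\tilde x^\infty\|\le\rho|\bar x^\infty|$ by Lemma 1(a). Also, (4) gives $\mu|\bar x^\infty-x^*|\le\gamma\|\tilde x^\infty\|$. These two inequalities prove the bound. ∎

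Order $\rho$ is optimal for the set of equilibria. Suppose that, for some coordinate $k$ and a fixed $\ell>0$,
$$\operatorname{dist}(x^{*k},\mathcal T_\rho)\ge\ell\rho. \tag{5}$$
Choose zero-mean offsets $b_i$ along coordinate $k$ with $\|b\|=c_0\rho$, and let $\hat z$ minimize $\sum_if_i(z+b_i)$. Then $|\hat z-x^*|\le\gamma c_0\rho/\mu$. If $c_0$ is a small multiple of $\ell$, the states $x_i=\hat z+b_i$ all produce the same message. Together with $y=0$, they form an equilibrium satisfying (4) whose error is at least $c_0\rho$.

### C. Second-Order Accuracy

From now on, primes denote derivatives in the slow time $s=\alpha t$, and $\delta=\bar x-x^*$.

**Lemma 3.** *Let Assumptions 1–2 hold and $\delta(0)\ne0$. As $\eta\to0$, on each bounded interval of slow time, $x$ stays bounded and $\bar x\to\xi$ uniformly. For small $\eta$ and $s\ge1$,*
$$\sqrt{J_x}\le C\alpha(|\delta|+\rho),\qquad \|y\|+\|\tilde x\|\le C(|\delta|+\rho), \tag{6}$$
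$$\|\tilde y\|\le\sigma|\bar y|+C\alpha(|\delta|+\rho), \tag{7}$$
$$|\delta'+\nabla f(\bar x)|\le\gamma\|\tilde x\|+\sigma\|y\|\le C\rho+C\eta|\delta|. \tag{8}$$

*Proof.* Put $E=MJ_x+J_y$ and $N=|\delta|^2+\rho^2$. The inputs to the $x$- and $y$-equations have norms at most $C\alpha\|y\|$ and $C(\|\tilde p\|+\alpha\|y\|)$. For a large constant $M\geq1$, Lemma 1(b) gives
$$\dot E\le-cE+C\alpha^2\|y\|^2.$$
By Lemma 1(a),
$$\|\tilde x\|\le\rho|\bar x|+\sqrt E,\qquad\|\tilde y\|\le\sigma|\bar y|+\sqrt E. \tag{9}$$
With (4), this gives $\|y\|^2\le C(N+E)$ and $|\dot N|\le C\alpha(N+E)$. The ratio $Z=E/N$ therefore satisfies
$$\dot Z\le-cZ+C\alpha^2(1+Z)+C\alpha Z(1+Z).$$

We have $Z(0)\le C$ because $\delta(0)\ne0$. For small $\alpha$, $Z$ cannot exceed $Z(0)+1$. Hence $\dot Z\le-cZ+C\alpha^2$, and
$$E\le C(e^{-cs/\alpha}+\alpha^2)N,\qquad N\le Ce^{Cs}.$$
For $s\geq1$, substituting into (9) and using (2) and (4) proves (6)–(8).

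The first inequality of (8) holds for all times. The estimates just obtained show that the integral of its right-hand side over any bounded slow-time interval tends to zero. Gronwall's inequality gives $\bar x\to\xi$. ∎

**Theorem 2.** *Under Assumptions 1–3 and for small $\eta$, every solution satisfies*
$$\max_i|x_i(t)-x^*|\le C\big(e^{-\mu\alpha t/2}+\rho\varepsilon\big)\qquad\text{for all }t\ge0.$$
*In particular, $\mathcal E\le C\rho(\sigma+\alpha)$ for (A), and $\mathcal E\le C\rho\alpha$ for (B).*

*Proof.* **Step I: the average stays in a cone.** Write $\delta=av+z$ with $z\perp v$. Put $\nu=\frac12\min_k|v^k|$ and $\mathcal K=\{|z|\le\nu a\}$. In this cone, $|\delta|\le2a$ and
$$|\delta^k|\ge\nu|\delta|/2\quad\text{for every }k. \tag{10}$$

Let $\omega$ be a nondecreasing modulus of continuity of $\nabla^2f$ at $x^*$. By (8), for $s\ge1$,
$$\delta'=-H_*\delta+\psi,\qquad|\psi|\le\big(\omega(|\delta|)+C\eta\big)|\delta|+C\rho .$$
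Fix $0<\nu_0\le\mu/2$. If $m\ge2$, require also $3\nu_0<\nu(\lambda_2-\lambda_1)$, where $\lambda_2$ is the second eigenvalue of $H_*$. Choose $R_0$ small and $K>2(|x^*|+R_0)$ large so that, for small $\eta$, we have $|\psi|\le\nu_0|\delta|$ in the annulus $K\rho\le|\delta|\le R_0$.

In this annulus, $|\delta|'\le-\mu|\delta|/2$. If $m\ge2$, then also
$$(|z|-\nu a)'\le-\lambda_2|z|+\lambda_1\nu a+\tfrac32\nu_0|\delta|,$$
and the right-hand side is negative near the boundary of $\mathcal K$. So $\delta$ cannot leave $\mathcal K$ while in the annulus. For $m=1$ this is immediate.

By Assumption 3, there is $s_0\ge1$ such that $\xi(s_0)-x^*$ is interior to $\mathcal K$ and has norm $2R_1\in(0,R_0)$. By Lemma 3, for small $\eta$ we have $\delta(s_0)\in\mathcal K$ and $R_1<|\delta(s_0)|<R_0$. For $K\rho\le R\le R_1$, let $S(R)$ be the first time after $s_0$ at which $|\delta|=R$. From then on, $|\delta|\le R$.

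**Step II: thresholds erase the disagreement.** Let $K\rho\le R\le\nu R_1/4$ and fix $k$. Between $S(4R/\nu)$ and $S(R)$, (10) shows that $|\delta^k|$ falls from at least $2R$ to at most $R$. By the choice of $K$, the interval swept by $\bar x^k$ cannot lie in one cell. So $\bar x^k(s_k)\in\mathcal T_\rho$ at some intermediate time $s_k$.

Since $\beta$ vanishes at thresholds, Lemma 1(a) and (6) give $\|\tilde x^k(s_k)\|\le C\alpha R$. Lemma 2 and (6) give $\int_{s_k}^\infty\|\tilde d\|\,ds\le C\varepsilon R$. Integrating Lemma 1(c) for $x^k$ now yields
$$\int_{s_k}^\infty\alpha^{-1}\|Lp^k\|\,ds\le C\varepsilon R.$$
Since $\tilde x'=-\alpha^{-1}Lp-\tilde d$, summing over $k$ gives
$$\sup_{s\ge S(R)}\|\tilde x\|+\int_{S(R)}^\infty\|\tilde x'\|\,ds\le C\varepsilon R. \tag{11}$$

**Step III: the rate.** On $[0,s_0]$ the states are bounded. On $[s_0,S(K\rho)]$, (6) and Step I give $\|\tilde x\|\le C|\delta|\le Ce^{-\mu s/2}$.

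After $S(K\rho)$, (11) gives $\|\tilde x\|\le C\varepsilon\rho$. Then (4) and (7) give $\|y\|\le C(|\delta|+\varepsilon\rho)$. By the first inequality of (8) and strong convexity,
$$|\delta|'\le-\tfrac12\mu|\delta|+C\varepsilon\rho.$$
Integration completes the proof. ∎

### D. A Matching Lower Bound

For the dynamics of [1], the order in Theorem 2 is exact on every network, provided the agents' curvatures differ and the optimizer is not close to a threshold. Constants may now also depend on $\ell$.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that, for some coordinate $k$, the numbers $(\nabla^2f_i(x^*)v)^k$ are not all equal. Fix $\ell>0$. If $\eta$ is small and (5) holds, then every solution of (A) satisfies*
$$c\,\rho(\sigma+\alpha)\le\mathcal E\le C\rho(\sigma+\alpha).$$

*Proof.* Only the lower bound remains. Consider any sequence of parameters satisfying (5) with $\eta\to0$, together with any switching signals and solutions. The symbol $o(\cdot)$ refers to this sequence. It suffices to show that
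$$\liminf\frac{\|\tilde x^k(\infty)\|}{\varepsilon\rho}>0.$$
The quantizers are odd, so by reflecting coordinate $k$ we may assume $v^k>0$. Put $h_i=(\nabla^2f_i(x^*)v)^k/v^k$. These numbers have mean $\lambda_1$ and are not all equal.

**Step I: the final approach.** Choose $\Lambda\to\infty$ so slowly that $\eta\Lambda\to0$ and $\Lambda\omega(\Lambda\rho)\to0$. Apply (11) with $R=\Lambda\rho$. On $[S(R),\infty)$,
$$\sup\|\tilde x\|+\int\|\tilde x'\|\,ds=o(\rho). \tag{12}$$
By (4), $\delta'=-H_*\delta+o(\rho)$ there. Hence, uniformly in $s\geq0$,
$$\delta(S(R)+s)=e^{-H_*s}\delta(S(R))+o(\rho).$$

Let $\tau$ be the first threshold above $x^{*k}$, and put $B=\tau-x^{*k}\in[\ell\rho,C\rho]$. The vector $\delta(S(R))$ lies in $\mathcal K$ and has norm $\Lambda\rho$. In the linear solution above, the time needed for the $v$-component to decay to $B/v^k$ therefore tends to infinity. From two units before that time onward, the other components are $o(\rho)$, because $\lambda_1$ is simple.

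By the intermediate value theorem, $\bar x^k=\tau$ at an instant within $o(1)$ of that time. Move the origin of slow time to this instant. Uniformly in $s\ge-1$,
$$\delta=\frac{Be^{-\lambda_1s}}{v^k}\,v+o(\rho),\qquad\bar y=\frac{\phi(s)}{v^k}\,v+o(\rho),\qquad\phi(s):=\lambda_1Be^{-\lambda_1s}. \tag{13}$$
By (7), $\|\tilde y\|\le C\varepsilon\rho$ on this range.

**Step II: the last threshold gives exact agreement.** On $[-1,0]$, we have $\|y\|\le C\rho$, and all $x_i^k$ are close to $x^{*k}\ne0$. Lemma 1(b) gives $J(x^k)'\le-c\rho^2/\alpha$ whenever $J(x^k)>0$. At $s=-1$, (6) gives $J(x^k)\le C\alpha^2\rho^2$. Hence $J(x^k(0))=0$, and $\tilde x^k(0)=0$ by Lemma 1(a).

Fix $s_1>0$. By (5), (12) and (13), far enough along the sequence all $x^k_i(s)$ with $s\ge s_1$ are interior to one cell. So $Lp^k=0$ for $s\ge s_1$. On $[0,s_1]$, Lemma 1(c) gives
$$\int_0^{s_1}\alpha^{-1}\|Lp^k\|\,ds\le C\int_0^{s_1}\|\tilde y\|\,ds\le Cs_1\varepsilon\rho.$$
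Write $u=y^k$. Since $s_1$ is arbitrary,
$$\tilde x^k(\infty)=-\int_0^\infty\tilde u\,ds+o(\varepsilon\rho). \tag{14}$$

**Step III: dissipation prevents cancellation in (14).** Put $\Gamma=\alpha^{-1}Lr^k$ and $D=\langle u,\Gamma\rangle$. By Lemma 1(d), $D\ge0$. Fix $\bar s\ge1$. Since $x_i'=-\bar y+\tilde x_i'$, relations (12) and (13) and continuity of the Hessians give
$$u'=-\Gamma-\phi h+\zeta,\qquad\int_0^{\bar s}\|\zeta\|\,ds=o(\rho). \tag{15}$$
Consequently,
$$\Big(\frac{\|\tilde u\|^2}{2\phi}\Big)'=-\frac D\phi-\langle h,\tilde u\rangle+\frac{\langle\tilde u,\zeta\rangle}{\phi}+\frac{\lambda_1\|\tilde u\|^2}{2\phi}.$$

Integrate over $[0,\bar s]$, where $\phi$ has order $\rho$ and $\|\tilde u\|\le C\varepsilon\rho$. The boundary terms and the integrals of the last two terms are $o(\varepsilon\rho)$. For the remaining times, Lemma 2 gives
$$\int_{\bar s}^\infty\|\tilde u\|\,ds\le C\varepsilon\rho\big(e^{-\lambda_1\bar s}+o(1)\big).$$
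Thus (14) implies, with $C$ independent of $\bar s$,
$$\langle h,\tilde x^k(\infty)\rangle\ge\frac1{\phi(0)}\int_0^1D\,ds-C\varepsilon\rho\,e^{-\lambda_1\bar s}-o(\varepsilon\rho). \tag{16}$$

**Step IV: no network can avoid dissipation.** Choose an agent $i$ with $h_i<\lambda_1$. Its tracker decays too slowly on its own, so the network must pull it through the interiors of the cells.

Fix $\vartheta>0$ with $(1-2\vartheta)\lambda_1>\max(h_i,0)$. Let $\chi$ be the indicator of those $z>0$ for which $\log z/\sigma$ is within $\frac12-\vartheta$ of an integer. These points satisfy $\operatorname{dist}(z,\mathcal T_\sigma)\ge\vartheta\sigma z/2$, and they fill a fraction $1-2\vartheta+o(1)$ of each positive cell.

On $[0,1]$ we have $u_i=\phi+o(\rho)$, and the cells visited have length $o(\rho)$. By change of variables,
$$-\int_0^1\chi(u_i)u_i'\,ds=\int_{u_i(1)}^{u_i(0)}\chi(z)\,dz=(1-2\vartheta)\lambda_1\int_0^1\phi\,ds+o(\rho).$$
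Together with (15), this gives
$$\int_0^1\chi(u_i)\Gamma_i\,ds\ge\big((1-2\vartheta)\lambda_1-\max(h_i,0)\big)\int_0^1\phi\,ds-o(\rho)\ge c\rho. \tag{17}$$
Lemma 1(d) gives $D\ge c\sigma\rho\,\chi(u_i)|\Gamma_i|$ on $[0,1]$. Hence $\int_0^1D\,ds\ge c\sigma\rho^2$.

For a second bound, (1) and (2) give
$$D=\langle r^k,\Gamma\rangle+\langle u-r^k,\Gamma\rangle\ge c\alpha\|\Gamma\|^2-C\sigma\rho\|\Gamma\|.$$
By (17), $X=\int_0^1\|\Gamma\|\,ds\ge c\rho$. By Cauchy–Schwarz, $\int_0^1D\,ds\ge X(c\alpha X-C\sigma\rho)$. This is at least $c\alpha\rho^2$ when $\alpha/\sigma$ exceeds a suitable constant. Otherwise $\sigma\geq c\varepsilon$ and the first bound suffices. In both cases,
$$\int_0^1D\,ds\ge c\varepsilon\rho^2.$$
Insert this into (16), use $\phi(0)\le C\rho$, and fix $\bar s$ large. We obtain $\|h\|\,\|\tilde x^k(\infty)\|\ge c\varepsilon\rho$. ∎

### E. Sampled Implementation

Solutions of (3) may slide along thresholds, where the messages take intermediate values. The same accuracy is reached when every message is an actual quantizer output. For a sampling period $\Delta$, consider
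$$\begin{aligned}x^+&=x-\Delta\big(Lq_\rho(x)+\alpha d\big),\\ y_i^+&=y_i-\Delta(Lq_\sigma(y))_i+\nabla f_i(x_i^+)-\nabla f_i(x_i),\end{aligned}\tag{18}$$
with $d=y$ in case (A) and $d=q_\sigma(y)$ in case (B).

**Corollary 1.** *Let Assumptions 1–3 hold, let (5) hold for every coordinate, and let $\eta$ be small. Fix a signal with finitely many switches on bounded intervals. For all sufficiently small $\Delta$, depending on the parameters and the signal, the iterates (18) converge. Their limit obeys the bounds on $\mathcal E$ in Theorem 2 and, under its hypotheses, Theorem 3, with constants $2C$ and $c/2$.*

*Proof.* Let $\Omega$ be the product of the open cells containing the coordinates of $x^*$. While all $x_i\in\Omega$, we have $Lq_\rho(x)=0$. Write the gradient increments as integrals of Hessians. For small $\Delta$, (1), (2) and Assumption 1 give
$$\begin{aligned}\|\tilde y^+\|&\le(1-c\Delta)\|\tilde y\|+C\Delta\eta\|y\|,\\ |\bar y^+|&\le(1-\Delta\alpha\mu)|\bar y|+C\Delta\alpha(\|\tilde y\|+\sigma\|y\|).\end{aligned}$$
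For a large constant $M$ and small $\eta$, each step decreases $|\bar y|+M\alpha\|\tilde y\|$ by at least $c\Delta\alpha\|y\|\ge c\|x^+-x\|$. So the remaining path length of $x$, up to and including any exit from $\Omega$, is at most $C\|y\|$.

Take any sequence $\Delta\to0$. In the variables $x_i$ and $y_i-\nabla f_i(x_i)$, (18) is Euler's method. By linear growth and the Arzelà–Ascoli theorem, a subsequence of its polygons converges locally uniformly, and the messages converge weakly. The maps $Q_\rho,Q_\sigma$ have closed graphs and convex values, so the limit solves (3).

By Theorems 1 and 2, this solution tends to $(x^\infty,0)$, with all $x^\infty_i\in\Omega$ once $C\varepsilon<\ell$. Apply the path-length bound at a large fixed time. Along the subsequence, the iterates then remain in $\Omega$ and converge, and their limits tend to $x^\infty$. So no sequence $\Delta\to0$ can violate the claim. ∎

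## IV. Application to Least Squares

Let $f_i(z)=\frac12z^\top A_iz-b_i^\top z$, with symmetric $A_i$ and $\bar A\succ0$. Assumption 1 holds. Outside a null set of data, $\bar A$ has simple eigenvalues, its lowest eigenvector $v$ has no zero entry, and $v^\top(\bar x(0)-x^*)\ne0$. Since $\xi-x^*=e^{-\bar As}(\bar x(0)-x^*)$, Assumption 3 follows.

Outside a further null set, $(A_1v)^k\ne(A_2v)^k$ and $x^{*k}\ne0$. Condition (5) then holds whenever $\log|x^{*k}|/\rho$ is at distance at least $2\ell/|x^{*k}|$ from the half-integers. For these levels and small $\alpha\le\sigma=\rho$, the dynamics of [1] satisfy
$$\mathcal E=\Theta(\rho^2),\qquad \max_if(x_i^\infty)-f(x^*)=\Theta(\rho^4).$$

**A two-agent example.** Take $f_1=\frac12(z-1)^2$ and $f_2=\frac32(z-1)^2$ on a single edge, with $x(0)=0$ and $\sigma=\rho$. Condition (5) holds with $\ell=1/3$ for every $\rho\le1$. Theorem 3 gives $\mathcal E\ge c\rho^2$ for all small $\rho$ and $\alpha$. Thus the exact convergence stated in [1, Theorem 1] fails even with convex costs, a fixed graph and a common initial state.

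**Comparison of the two dynamics.** To reach a small accuracy $a$, the first-order bound of Theorem 1 asks for $\rho=O(a)$. By Theorem 2, dynamics (A) reach it with $\rho=\sigma=\alpha$ of order $\sqrt a$, in time $O(a^{-1/2}\log(1/a))$. This halves the number of significant digits in each message. By Theorem 3, decreasing $\alpha$ does not allow a common level of larger order. Dynamics (B) keep both small levels fixed as $a\to0$ and take $\alpha$ of order $a/\rho$.

## V. Conclusion and Future Research

For generic problems, log-quantized gradient tracking stops at distance $\Theta(\rho(\sigma+\alpha))$ from the optimizer, although its equilibria extend to distance of order $\rho$. The last threshold crossed erases the earlier disagreement, and the final error is what accumulates after it. Descending along the broadcast tracker reduces the error to $O(\rho\alpha)$.

The results concern small parameters, and the constants are not explicit. They measure digits per message and do not bound the total number of transmitted bits. Natural next steps are a quantitative bound on the sampling period and the accuracy when Assumption 3 fails.
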